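\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,mathtools,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Worst-case order of robust controllers for high-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article bounds the number of states that a linear controller needs to stabilize an infinite-dimensional system with a prescribed decay rate and a prescribed, suboptimal, additive robustness margin. The system has bounded input and output operators. It splits into a controllable and observable finite-dimensional slow part and a residual part whose decay rate exceeds the target by more than $\omega$. If the residual transfer function is bounded by $\mu$ on the corresponding half-plane, an order $(\kappa+o(1))\,\bar n\,(\ln\mu)^2/(\omega\tau)$ suffices as $\mu\to\infty$. Here $\kappa=\big(\frac{2+\pi}{4\pi}\big)^2$, $\bar n$ is the harmonic mean of the numbers of inputs and outputs, and $\tau$ is the input delay that the slow part tolerates at the prescribed margin. Neither a basis of eigenvectors nor an asymptotic condition on the eigenvalues is needed. For one input and one output, this is the exact asymptotic worst-case order, constant included, among all finite-dimensional linear time-invariant controllers.
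\end{abstract}

\section{Introduction}

A plant described by partial differential or delay equations often has only a few modes that decay too slowly. The other modes, called residual, cannot be ignored, because the controller excites them and the sensor picks them up. The controller therefore carries a model of the residual part, and the size of this model largely decides the cost of the implementation.

The existence of finite-dimensional stabilizing controllers is well understood. Observers that copy a number of stable modes go back to Sakawa~\cite{Sakawa} and Balas~\cite{Balas}. For bounded input and output operators, stabilizability and detectability suffice~\cite{JN}, and Curtain and Glover~\cite{CG} obtained robust controllers by uniform approximation of the stable part. Unbounded operators are treated in~\cite{KF,LP,Xia} and, by means of low-pass filters and balanced truncation, in~\cite{NP}.

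Much less is known about the order. Matrix inequalities and small-gain tests certify a given order for a given plant~\cite{KF,GM,SF}, and finite-frequency error bounds are available for reduced models~\cite{TP}. Reliable estimates of the required order are left as an open topic in~\cite{PP}. Our starting point is the main theorem of Bajodek, Lhachemi and Valmorbida~\cite[Theorem~1]{BLV}. For Riesz spectral systems, it certifies a modal controller of order $n$ when a ratio $\varrho_n$, formed from the gain and the damping of the neglected modes, is at most one. The resulting order can grow like a power of the residual gain. It can even be arbitrarily large when this gain and the spectral gap are fixed (see Section~5). We are not aware of an earlier determination of the worst-case order at a prescribed margin.

This work provides an a priori bound under the following assumptions:
\begin{itemize}
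\item the input and output operators are bounded and of finite rank,
\item the slow part is finite-dimensional, controllable and observable,
\item the residual part is separated from the target decay rate by a gap $\omega$, and its gain on the half-plane that includes this gap is at most $\mu$,
\item the prescribed robustness margin is smaller than the optimal margin of the slow part.
\end{itemize}
Let $n(\mu)$ be the least order that suffices for every such residual part, the other data being fixed. We prove that
\begin{equation}\label{eq:main}
n(\mu)\le(\kappa+o(1))\,\bar n\,\frac{(\ln\mu)^2}{\omega\tau}\quad(\mu\to\infty),\qquad
\kappa=\Big(\frac{2+\pi}{4\pi}\Big)^2\approx0.167,\qquad \bar n=\frac{2n_un_y}{n_u+n_y},
\end{equation}
where $n_u,n_y$ are the numbers of inputs and outputs and $\tau$ is computed from two Gramians of the slow part. When $n_u=n_y=1$, equality holds in~\eqref{eq:main} for every slow part, and it already holds for diagonal systems.

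The controller keeps the residual model of~\cite{Sakawa,Balas,BLV} and adds a filter. On each frequency band, the residual part can be modeled, which costs states, or attenuated, which costs phase lag through Bode's relation~\cite{FL}. Glover's formula~\cite{Glover86} gives the available lag. The exchange rate between the two costs is obtained by localizing Parfenov's estimate on products of Hankel singular values~\cite{Parfenov}. The lower bound starts from the codimension argument of the Adamyan--Arov--Krein theory~\cite{Peller}. Its main step is the construction of one residual part that is hard to model whatever attenuation the controller chooses.

Section~2 states the problem. Section~3 builds the controller and proves the upper bound. Section~4 proves the lower bound. Section~5 compares the result with the criterion of~\cite{BLV} on an example.

\medskip
\textbf{Notation:} The symbol $|\cdot|$ stands for the Euclidean norm, the induced matrix norm or the length of a subset of $\R$. Functions on the imaginary axis are viewed as functions of $\nu\in\R$, with $s=\ii\nu$. Their $L^2$ norm is $\|\cdot\|$, their $L^2$ norm over $I\subset\R$ is $\|\cdot\|_I$ and their supremum norm is $\|\cdot\|_\infty$. The $L^2$ norm on the line $\re s=-\beta$ is $\|\cdot\|_{(\beta)}$. The Hardy spaces of the right half-plane are $H^2_+$ and $H^\infty$, the one of the left half-plane is $H^2_-$, and $\Pi_\pm$ are the orthogonal projections onto $H^2_\pm$. Bounded functions are identified with multiplication operators, and $H_F=\Pi_+F\Pi_-$ is the Hankel operator of $F$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. Degree means McMillan degree, and $F$ is called real if $F(\bar s)=\overline{F(s)}$.

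\section{Preliminaries and assumptions}

\subsection{System data}

Consider on a real Hilbert space the system
\begin{equation}\label{eq:sys}
\dot x=\mathcal Ax+\mathcal Bu,\qquad y=\mathcal Cx,
\end{equation}
where $\mathcal A$ generates a strongly continuous semigroup, $\mathcal B$ and $\mathcal C$ are bounded, $u\in\R^{n_u}$ and $y\in\R^{n_y}$. A decay rate $\delta\ge0$ and a gap $\omega>0$ are given.

\begin{assum}\label{as1}
After a bounded and invertible change of variables, system~\eqref{eq:sys} reads
\begin{equation}\label{eq:split}
\dot x_0=A_0x_0+B_0u,\qquad \dot z=\mathcal A_1z+\mathcal B_1u,\qquad y=C_0x_0+\mathcal C_1z,
\end{equation}
where the eigenvalues of $A_0\in\R^{n_0\times n_0}$, $n_0\ge1$, have real parts larger than $-\delta$, and the semigroup generated by $\mathcal A_1$ has growth bound smaller than $-\delta-\omega$.
\end{assum}

The transfer function is $P=P_0+G$, with $P_0(s)=C_0(sI-A_0)^{-1}B_0$ and $G(s)=\mathcal C_1(sI-\mathcal A_1)^{-1}\mathcal B_1$. We denote by $\mathcal R(\mu)$ the class of residual parts $(\mathcal A_1,\mathcal B_1,\mathcal C_1)$ as in Assumption~\ref{as1} such that
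\[
|G(s)|\le\mu\qquad\text{for }\re s>-\delta-\omega .
\]
A controller of order $n$ is a real system
\begin{equation}\label{eq:cont}
\dot{\hat x}=A_c\hat x+B_cy,\qquad u=C_c\hat x+D_cy,\qquad \hat x\in\R^n,
\end{equation}
with transfer function $K$. Given $M>0$, it is called \emph{admissible} if the closed-loop semigroup has growth bound smaller than $-\delta$ and
\begin{equation}\label{eq:margin}
|Q(s)|\le M\quad\text{for }\re s>-\delta,\qquad Q=K(I-PK)^{-1}.
\end{equation}
By the small-gain theorem, the decay rate then survives the parallel connection of any unmodeled system with growth bound below $-\delta$ and gain below $1/M$ on $\re s>-\delta$. Thus $1/M$ is the additive robustness margin.

For fixed $A_0,B_0,C_0,\delta,\omega,M$, let $n(\mu)$ be the least integer such that every system~\eqref{eq:split} with residual part in $\mathcal R(\mu)$ has an admissible controller of order at most $n(\mu)$. The controller may depend on the residual part.

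\begin{rem}
A requirement like~\eqref{eq:margin} is implicit in~\cite{BLV}. The feedback and observer gains are fixed there from the slow part alone. As more modes are copied, $Q$ tends to the corresponding transfer function of the nominal loop, which does not depend on the residual part.
\end{rem}

Adding $\delta I$ to $\mathcal A$ and to $A_c$ reduces the problem to $\delta=0$. This normalization is used in Sections~2.2, 3 and~4.

\subsection{Controllability, observability and tolerable delay}

\begin{assum}\label{as2}
The pair $(A_0,B_0)$ is controllable and the pair $(C_0,A_0)$ is observable.
\end{assum}

The Gramians
\[
W_c=\int_0^\infty e^{-tA_0}B_0B_0^\top e^{-tA_0^\top}\dd t,\qquad W_o=\int_0^\infty e^{-tA_0^\top}C_0^\top C_0e^{-tA_0}\dd t
\]
are then positive definite. For a real scalar function $\Phi$, analytic and without zeros in $\re s>0$, put
\[
P_\Phi(s)=C_0(sI-A_0)^{-1}\Phi(A_0)B_0,\qquad
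M(\Phi)=\lambda_{\min}\big(\Phi(A_0)W_c\Phi(A_0)^\top W_o\big)^{-1/2}.
\]
The function $P_\Phi$ is the antistable part of $P_0\Phi$, and $1/M(\Phi)$ is its smallest Hankel singular value. Write $M_t$ for $M(\Phi)$ when $\Phi(s)=e^{-ts}$. The matrix $e^{-tA_0}W_ce^{-tA_0^\top}$ is the integral defining $W_c$ restricted to $[t,\infty)$. Hence $t\mapsto M_t$ is continuous, strictly increasing and unbounded. For $M>M_0$, the \emph{tolerable delay} $\tau>0$ is defined by
\begin{equation}\label{eq:tau}
M_\tau=M .
\end{equation}
The following lemma is Glover's theorem~\cite{Glover86} in the presence of a filter. With $\Phi=1$, it shows that no controller is admissible when $M<M_0$.

\begin{lem}\label{lem:glover}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\Phi$ be real and scalar with $\Phi^{\pm1}\in H^\infty$.
\begin{itemize}
\item[(i)] If $M'>M(\Phi)$, then $P_\Phi$ has a real strictly proper stabilizing controller $K_0$ of order $n_0$ such that $Q_0=K_0(I-P_\Phi K_0)^{-1}$ satisfies $\|Q_0\|_\infty\le M'$.
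\item[(ii)] Every controller~\eqref{eq:cont} that exponentially stabilizes~\eqref{eq:split} satisfies $\|Q/\Phi\|_\infty\ge M(\Phi)$.
\end{itemize}
\end{lem}

\begin{proof}
Statement (i) is the result of~\cite{Glover86}, with the central controller of~\cite{GD}. For (ii), stability gives $Q,\,PQ,\,QP,\,P+PQP\in H^\infty$. Since $G\in H^\infty$, the same holds with $P_0$ in place of $P$. Let $\Gamma f=\Pi_-(P_0f)$ for $f\in H^2_+$. If $v=\Gamma f$ and $v_+=P_0f-v\in H^2_+$, then
\[
Qv=QP_0f-Qv_+\in H^2_+,\qquad \Gamma(Qv)=\Pi_-(P_0QP_0f-P_0Qv_+)=-v .
\]
Thus $v\mapsto-Qv/\Phi$ is a right inverse of $\Gamma\Phi$ on its range. The smallest nonzero singular value of $\Gamma\Phi$ is $1/M(\Phi)$, which gives (ii).
\end{proof}

Seen from the slow part, a deep attenuation at high frequencies acts as a delay.

\begin{lem}\label{lem:bode}
Fix $c>0$ and let $L\to\infty$. Let $\ell:\R\to[0,5L]$ be even and measurable, with $\sup_{|\nu|\le cL}\ell=o(1)$. Put
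\begin{equation}\label{eq:outer}
\Phi(s)=\exp\Big(-\frac1\pi\int_\R\frac{s\,\ell(\nu)}{s^2+\nu^2}\dd\nu\Big),\qquad
\tau_\ell=\frac1\pi\int_{|\nu|>cL}\frac{\ell(\nu)}{\nu^2}\dd\nu,
\end{equation}
so that $\Phi$ is the outer function of modulus $e^{-\ell}$. Then $M(\Phi)=M_{\tau_\ell}+o(1)$.
\end{lem}

\begin{proof}
The numbers $\tau_\ell$ are bounded. Let $s$ stay in a compact subset of $\re s>0$. The range $|\nu|\le cL$ contributes $o(1)$ to the first integral, and elsewhere $(s^2+\nu^2)^{-1}=\nu^{-2}(1+O(L^{-2}))$. So $\Phi(s)-e^{-\tau_\ell s}\to0$ locally uniformly, and $\Phi(A_0)-e^{-\tau_\ell A_0}\to0$.
\end{proof}

\subsection{Motivating examples}

The Riesz spectral systems of~\cite{BLV} satisfy Assumption~\ref{as1} for some $\omega>0$ as soon as they have a slow mode, with $\delta$ slightly increased if an eigenvalue lies on $\re s=-\delta$. Assumption~\ref{as2} is the only consequence of exact controllability and observability that is used there. The same holds for Assumption~\ref{as1} whenever the semigroup is eventually compact. This covers retarded delay equations, the ODE-transport interconnection of~\cite{BLV} and parabolic equations on bounded domains, without any study of their eigenvectors.

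A particular role is played by diagonal residual parts
\begin{equation}\label{eq:diag}
\dot z_i=a_iz_i+b_iu,\qquad \mathcal C_1z=\sum_ic_iz_i,\qquad
\re a_i\le-\delta-\omega,\qquad \sum_i|b_i|^2\sum_i|c_i|^2\le\mu^2,
\end{equation}
whose non-real data come in conjugate pairs. We define $n_{\rm diag}(\mu)$ like $n(\mu)$, with this class in place of $\mathcal R(\mu)$.

\section{Synthesis of the controller}

In this section $L=\ln\mu$, and all asymptotic estimates are uniform over $\mathcal R(\mu)$.

\subsection{Controller data}

Let $\Phi$ be a real scalar rational filter of degree $n_\Phi$, with $\Phi^{\pm1}\in H^\infty$ and $\|\Phi\|_\infty\le1$. The function $S=P_0\Phi-P_\Phi$ is stable and has degree at most $n_un_\Phi$. Let $X\in H^\infty$ be a real rational model of $\Phi G$, of degree at most $k$. With $K_0$ given by Lemma~\ref{lem:glover} for some $M'>M(\Phi)$, the controller is
\begin{equation}\label{eq:design}
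u=\Phi v,\qquad v=K_0\big(y-(S+X)v\big),
\end{equation}
where $\Phi I$, $S$ and $X$ are realized minimally. It is strictly proper and has order at most $n_0+k+2n_un_\Phi$. The structure used in~\cite{BLV} corresponds to $\Phi=1$, with $X$ a modal truncation of $G$.

\begin{lem}\label{lem:sg}
If $\varrho:=M'\|\Phi G-X\|_\infty<1$, the closed loop~\eqref{eq:split}, \eqref{eq:design} is exponentially stable and $\|Q\|_\infty\le M'/(1-\varrho)$.
\end{lem}

\begin{proof}
The filter and the slow part have disjoint spectra. A change of basis therefore splits their cascade into a minimal realization of $P_\Phi$ and a stable realization of $S$. The closed loop becomes the feedback interconnection of two exponentially stable systems with bounded input and output operators: the loop $(P_\Phi,K_0)$, with transfer function $Q_0$, and a system with transfer function $\Delta=\Phi G-X$. Since $\|\Delta Q_0\|_\infty\le\varrho<1$, the closed-loop resolvent exists and is bounded on $\re s>0$. On a Hilbert space, this implies exponential stability by the Gearhart--Pr\"uss theorem~\cite{Pruss}. Finally, $Q=\Phi Q_0(I-\Delta Q_0)^{-1}$.
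\end{proof}

\subsection{Hankel operator on a frequency band}

Fix $0\le\xi<\xi'$ and set
\[
I=\{\nu:\xi L\le|\nu|\le\xi'L\},\qquad H_I=\mathbf 1_IH_G\mathbf 1_I,\qquad N_I=\frac{\bar n\,|I|\,L}{2\pi\omega}.
\]
The next estimate follows the method of~\cite{Parfenov}.

\begin{lem}\label{lem:horn}
Uniformly for $1\le k\le3N_I$,
\[
\frac1k\sum_{i=1}^k\ln\sigma_i(H_I)\le L\Big(1-\frac k{N_I}\Big)+o(L).
\]
\end{lem}

\begin{proof}
Let $D$ be the operator that multiplies by $e^{-\omega|t|}$ in the time domain. Comparing convolution kernels gives $H_G=DH_{G(\cdot-\omega)}D$, and $\|H_{G(\cdot-\omega)}\|\le\mu$. For $f\in H^2_+$ we have $Df=f(\cdot+\omega)$.

Suppose that a scalar $f\in H^2_+$ vanishes at $l$ points $\omega+\ii\nu_r$. Dividing by their Blaschke product, we get
\[
\|Df\|_I\le\|f\|\,\sup_{\nu\in I}\exp\Big(-\sum_r\phi(\nu-\nu_r)\Big),\qquad
\phi(\nu)=\tfrac12\ln\Big(1+\frac{4\omega^2}{\nu^2}\Big),\qquad\int_\R\phi=2\pi\omega .
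\]
Let $L^{3/2}\le l=O(L^2)$. Enlarge each half of $I$ by $\sqrt L$ at both ends, and place $\lfloor l/2\rfloor$ equally spaced points on each. The spacing is $\eta=(1+o(1))|I|/l=o(1)$. As $\phi$ decreases with $|\nu|$, for $\nu\in I$,
\[
\sum_r\phi(\nu-\nu_r)\ge\frac1\eta\int_{\eta<|v|<\sqrt L}\phi(v)\dd v=\frac{2\pi\omega l}{|I|}-o(L).
\]
Hence $\ln\sigma_{l+1}(\mathbf 1_ID\Pi_+)\le-2\pi\omega l/|I|+o(L)$ on scalar functions. This also holds for $l<L^{3/2}$, because the operator is a contraction. By reflection and adjunction, it holds for $\Pi_-D\mathbf 1_I$ as well.

On vector-valued functions, these singular values are repeated $n_y$ and $n_u$ times, respectively. Horn's inequality $\prod_{i\le k}\sigma_i(UV)\le\prod_{i\le k}\sigma_i(U)\sigma_i(V)$, see~\cite{GK}, then yields
\[
\frac1k\sum_{i\le k}\ln\sigma_i(H_I)\le L-\frac{\pi\omega k}{|I|}\Big(\frac1{n_u}+\frac1{n_y}\Big)+o(L),
\]
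which is the claim.
\end{proof}

If $k$ states are spent on the band $I$, the attenuation still needed there is measured by
\[
\lambda_I(k)=L^{-1}\max\{0,\ln\sigma_{k+1}(H_I)\}\in[0,1].
\]
The exchange rate between states and attenuation is governed by the increasing function
\[
V(p)=\min\Big\{p,\frac{2p}{1+2p}\Big\},\qquad p\ge0 .
\]

\begin{lem}\label{lem:rate}
Uniformly for bounded $p\ge0$, we have $\displaystyle\min_{0\le k\le N_I}\Big(\frac k{N_I}+p\lambda_I(k)\Big)\le V(p)+o(1)$.
\end{lem}

\begin{proof}
For $p\le\frac12$, take $k=0$. Let $p>\frac12$, write $V=V(p)$, and suppose that the minimum is $V+\eta$ with $\eta>0$. For $0\le i<k:=\lfloor VN_I\rfloor$, we have $p\lambda_I(i)\ge V+\eta-i/N_I>0$, so that $\ln\sigma_{i+1}(H_I)=L\lambda_I(i)$. Averaging over $i$ and using $V/(2p)=1-V$ gives
\[
\frac1{kL}\sum_{i\le k}\ln\sigma_i(H_I)\ge\frac{V/2+\eta}p=1-V+\frac\eta p .
\]
Lemma~\ref{lem:horn} forces $\eta=o(1)$.
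\end{proof}

The constant $\kappa$ comes from two elementary identities. With $c_*=(2+\pi)/\sqrt8$,
\begin{equation}\label{eq:const}
\int_0^\infty V\Big(\frac\Lambda{\xi^2}\Big)\dd\xi=c_*\sqrt\Lambda,\qquad
\max_{\Lambda\ge0}\Big(c_*\sqrt\Lambda-\frac{\pi\tau}2\Lambda\Big)=\frac{c_*^2}{2\pi\tau}=\frac{\pi\kappa}\tau .
\end{equation}
Indeed, for $\Lambda=1$ the integral is $\int_0^{\sqrt2}\frac{2\dd\xi}{\xi^2+2}+\int_{\sqrt2}^\infty\frac{\dd\xi}{\xi^2}=\frac\pi{\sqrt8}+\frac2{\sqrt8}$.

\subsection{Stability and order analysis}

We now distribute the tolerable delay among the frequency bands.

\begin{thm}\label{thm1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $M>M_0$ and let $\tau$ be given by~\eqref{eq:tau}. Then $n(\mu)$ is finite for every $\mu$, and
\[
\limsup_{\mu\to\infty}\frac{n(\mu)}{(\ln\mu)^2}\le\frac{\kappa\,\bar n}{\omega\tau}.
\]
The bound is achieved by strictly proper controllers of the form~\eqref{eq:design}.
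\end{thm}

\begin{proof}
The classes $\mathcal R(\mu)$ increase with $\mu$, so only large $\mu$ need be considered. Fix $0<\eps<\min\{1/2,\tau/4\}$. Implied constants may depend on $\eps$. Let $\xi_j=\eps+j\eps^3$, let $J$ be the least index with $\xi_J\ge1/\eps$, and put
\[
I_0=\{|\nu|\le(\xi_0+\eps^4)L\},\qquad I_j=\{(\xi_{j-1}-\eps^4)L\le|\nu|\le(\xi_j+\eps^4)L\}\quad(1\le j\le J).
\]
For $j\ge1$, the numbers $N_{I_j}$ all equal $N=\bar n\eps^3(1+2\eps)L^2/(\pi\omega)$.

\emph{Step 1: allocation of the states.} To integers $k_1,\dots,k_J\in[0,N]$, associate
\[
r=\eps^3\sum_{j=1}^J\frac{k_j}N,\qquad d=\eps^3\sum_{j=1}^J\frac{\lambda_{I_j}(k_j)}{\xi_{j-1}\xi_j}.
\]
Each term of $d$ lies in $[0,\eps]$. Let $d_*=\pi\tau/2-2\eps$ and $\Lambda_1=4c_*^2/d_*^2$. The quantity $r+\Lambda d$ is minimized band by band. By Lemma~\ref{lem:rate}, the monotonicity of $V$ and~\eqref{eq:const}, uniformly for $\Lambda\in[0,\Lambda_1]$,
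\begin{equation}\label{eq:lagr}
\min(r+\Lambda d)\le\eps^3\sum_{j=1}^JV(\Lambda/\xi_{j-1}^2)+o(1)\le c_*\sqrt\Lambda+o(1).
\end{equation}
For $\Lambda=\Lambda_1$, the minimizers thus satisfy $d\le d_*/2+o(1)$. Let $\Lambda_*$ be the least $\Lambda$ for which some minimizer has $d\le d_*$. It exists because there are finitely many choices of $(k_j)$.

If $\Lambda_*=0$, this minimizer has $r=0$. Otherwise, letting $\Lambda$ increase to $\Lambda_*$ shows that there is also a minimizer at $\Lambda_*$ with $d>d_*$. Passing from one to the other, one band at a time, we meet a minimizer with $d_*-\eps\le d\le d_*$. For this one, \eqref{eq:lagr} gives $r\le c_*\sqrt{\Lambda_*}-\Lambda_*(d_*-\eps)+o(1)$. In both cases, we have found $k_1,\dots,k_J$ such that
\begin{equation}\label{eq:alloc}
d\le d_*,\qquad r\le\frac{c_*^2}{4(d_*-\eps)}+o(1).
\end{equation}
Put $k_0=\lceil2N_{I_0}\rceil$, so that $\sigma_{k_0+1}(H_{I_0})\le e^{-L+o(L)}$ by Lemma~\ref{lem:horn}. Define
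\[
\ell_0=0,\qquad\ell_j=L\lambda_{I_j}(k_j)+\sqrt L\quad(1\le j\le J),\qquad\ell_{J+1}=L+\sqrt L .
\]
Then
\begin{equation}\label{eq:small}
e^{-\ell_j}\sigma_{k_j+1}(H_{I_j})\le e^{-\sqrt L}\quad(0\le j\le J),\qquad e^{-\ell_{J+1}}\|H_G\|\le e^{-\sqrt L}.
\end{equation}

\emph{Step 2: the filter.} Let $m=\lceil L^{3/2}\rceil$ and $\chi_j(\nu)=\big(1+(\nu/(\xi_jL))^{2m}\big)^{-1}$. The even rational functions
\[
\psi_0=\chi_0,\qquad\psi_j=\chi_j-\chi_{j-1}\quad(1\le j\le J),\qquad\psi_{J+1}=1-\chi_J
\]
are nonnegative and sum to one. For $j\le J$, we have $\psi_j\le e^{-cm}$ outside $I_j$, with $c=c(\eps)>0$. Let $\Phi$ be the outer function~\eqref{eq:outer} such that
\[
|\Phi|^{-2}=e^{2\ell}=\sum_{j=0}^{J+1}e^{2\ell_j}\psi_j .
\]
By spectral factorization, $\Phi$ is real and rational, with $\Phi^{\pm1}\in H^\infty$ and $n_\Phi=O(L^{3/2})$. Moreover $0\le\ell\le\ell_{J+1}$.

Suppose that $|\nu|/L$ stays in a compact subset of $(\xi_{j-1},\xi_j)$, or of $[0,\xi_0)$ when $j=0$. Then the functions $\psi_i$ with $i\ne j$ are exponentially small in $m$, so $\ell\le\ell_j+o(1)$ uniformly. Lemma~\ref{lem:bode} applies with the cutoff $\eps L/2$, and
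\[
\tau_\ell\le\frac2\pi\Big(d+\frac1{\xi_J}\Big)+o(1)\le\tau-\frac{2\eps}\pi+o(1).
\]
For large $L$, it follows that $M(\Phi)<M':=M_{\tau-\eps/\pi}<M$.

\emph{Step 3: the filtered Hankel operator.} Write $\psi_j=|\theta_j|^2$, with $\theta_j$ rational of degree at most $2m$. On the axis, $\bar\theta_j$ is rational too, and
\[
\Phi G=\sum_j(\Phi\theta_j)\,G\,\bar\theta_j,\qquad|\Phi\theta_j|\le e^{-\ell_j},\qquad|\theta_j|\le1 .
\]
For bounded scalar functions $f,g$,
\[
H_{fGg}-fH_Gg=(\Pi_+f-f\Pi_+)Gg\Pi_-+f\Pi_+G(g\Pi_--\Pi_-g).
\]
By Kronecker's theorem~\cite{Peller}, the commutator of $\Pi_\pm$ with a bounded rational function has rank at most its degree, on each scalar component. Thus $H_{\Phi G}-\sum_j\Phi\theta_jH_G\bar\theta_j$ has rank $O(L^{3/2})$. For $j\le J$, replacing $H_G$ by $H_{I_j}$ in the $j$th term changes it by $O(e^{L-cm/2})$ in norm. With~\eqref{eq:small}, we obtain
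\begin{equation}\label{eq:rank}
\sigma_{k+1}(H_{\Phi G})=O(e^{-\sqrt L})\qquad\text{for some}\quad k=\sum_{j=0}^Jk_j+O(L^{3/2}).
\end{equation}

\emph{Step 4: the model.} The variable $\zeta=s/(s+2\omega)$ maps $\re s>-\omega$ onto the unit disc. The Taylor coefficients of $G$ in $\zeta$ are therefore bounded by $\mu$. Let $\hat G$ be the sum of the first $\lceil L^4\rceil$ terms. For $|\nu|\le\xi_JL$, we have $1-|\zeta|\ge c'L^{-2}$ with $c'>0$, so $|G-\hat G|=O(\mu L^2e^{-c'L^2})$. For $|\nu|\ge\xi_JL$, we have $|G-\hat G|=O(\mu L^4)$, and $\psi_{J+1}\ge\frac12$ gives $|\Phi|\le2e^{-L-\sqrt L}$. Hence
\[
\|\Phi(G-\hat G)\|_\infty=O(L^4e^{-\sqrt L}).
\]
The stable rational function $\Phi\hat G$ has degree $O(L^4)$. By~\eqref{eq:rank}, its Hankel singular values of index above $k$ are $O(L^4e^{-\sqrt L})$. Balanced truncation provides a real stable approximation $X$ of degree at most $k$ whose error is at most twice the sum of these values~\cite{Glover84}. Consequently $\|\Phi G-X\|_\infty=O(L^8e^{-\sqrt L})=o(1)$.

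Since $M'<M$, Lemma~\ref{lem:sg} shows that~\eqref{eq:design} is admissible for large $L$. By~\eqref{eq:alloc} and~\eqref{eq:rank}, its order is at most
\[
\frac{\bar nL^2}{\pi\omega}\Big(\frac{(1+2\eps)c_*^2}{2\pi\tau-12\eps}+2(\eps+\eps^4)+o(1)\Big).
\]
Letting $\eps\to0$ and using~\eqref{eq:const} completes the proof.
\end{proof}

In terms of the modal data used in~\cite{BLV}, the theorem takes the following form.

\begin{cor}\label{cor1}
Under the assumptions of Theorem~\ref{thm1} on the slow part and on $M$, the same upper bound holds for $n_{\rm diag}(\mu)$.
\end{cor}

\begin{proof}
For $0<\tilde\omega<\omega$, a system~\eqref{eq:diag} satisfies Assumption~\ref{as1} with the gap $\tilde\omega$, and its gain is at most $\mu/(\omega-\tilde\omega)$. Apply Theorem~\ref{thm1} and let $\tilde\omega\to\omega$.
\end{proof}

\begin{rem}
The two logarithms have different origins. An attenuation by $\mu$ with a lag $\tau$ requires a bandwidth of order $(\ln\mu)/\tau$. Within this bandwidth, the model uses a number of states of order $(\ln\mu)/\omega$ per unit of frequency.
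\end{rem}

\section{Optimality of the controller order}

In this section $n_u=n_y=1$. Fix $\eps\in(0,\frac14)$, put $\omega'=(1+\eps)\omega$, and now define $L$ by $\mu=e^{(1+2\eps)L}$. All statements hold for large $L$, and implied constants may depend on $\eps$. Let $\Lambda=c_*^2/(\pi\tau)^2$ be the maximizer in~\eqref{eq:const}. For a bounded function $F$, we use the bilinear Hankel form
\[
[f,g]_F=\int_\R F(\ii\nu)f(\ii\nu)g(\ii\nu)\dd\nu,\qquad f,g\in H^2_- .
\]

\subsection{Test functions}

Consider the intervals $\tilde I_j=[jL^{3/4},(j+1)L^{3/4}]$, $j\in\mathbb Z$, that lie in $\{\eps L\le|\nu|\le L/\eps\}$. There are $O(L^{1/4})$ of them. The band $I_j$ is obtained by removing a length $w=L^{5/8}$ at both ends of $\tilde I_j$. Put
\[
p_j=\frac{\Lambda L^2}{\max_{\tilde I_j}\nu^2},\qquad q_j=\max\{p_j,\tfrac12\},\qquad
\alpha_j=\frac{2L}{1+2q_j},\qquad\beta_j=\frac{\omega'}{2q_j},\qquad T_j=\frac{\alpha_j}{2\beta_j}.
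\]
The numbers $\beta_j\le\omega'$ are bounded away from zero, $0<\alpha_j\le L$, and
\begin{equation}\label{eq:param}
\alpha_j+(\omega'-\beta_j)T_j=L,\qquad p_j\alpha_j=LV(p_j).
\end{equation}

We first work on one band and drop the index $j$. Divide $I$ into $\lceil L^{7/8}\rceil$ equal cells, of length at most $L^{-1/8}$. A \emph{profile} is a function $\tilde\ell$ on $I$, constant on each cell, with integer values in $[0,6L]$, such that
\[
N:=\Big\lfloor\frac1{4\pi\beta}\int_I(\alpha-\tilde\ell)\dd\nu\Big\rfloor\ge1 .
\]
Note that $N=O(L^{7/4})$. Profiles represent the attenuations that a controller may choose. The estimates below are uniform over bands and profiles.

\begin{lem}\label{lem:test}
For each profile, there are a space $E\subset H^2_-$ of dimension $N$, a subspace $E'\subset E$ of codimension $O(L^{13/8})$ and an entire function $Y$ such that:
\begin{itemize}
\item[(a)] $|Y|\le L$ on $\re s\ge-\beta$, and $|Y|\le e^{L-\alpha+o(L)}$ on $\re s\ge-\omega'$;
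\item[(b)] on $E$ with the norm $\|\cdot\|_{(\beta)}$, all singular values of the form $[\cdot,\cdot]_Y$ are at least $\frac12$;
\item[(c)] for $f\in E'$, $\ \|e^{\tilde\ell/2}f\|_I\le e^{\alpha/2}\|f\|_{(\beta)}$ and $\|f\|_{\R\setminus I}\le e^{-10L}\|f\|_{(\beta)}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a unimodular symbol.} Let $\varphi=(\alpha-\tilde\ell)/2-c_0$ on $I$ and $\varphi=0$ elsewhere, where $c_0\in[0,2\pi\beta/|I|)$ is chosen so that $\int\varphi=2\pi\beta N$. On the strip $-2\beta<\re s<0$, define
\[
h(s)=\exp\Big(-\frac1{2\beta}\int_I\varphi(v)\Big[\tan\frac{\pi(s+\beta-\ii v)}{2\beta}+\ii\Big]\dd v\Big).
\]
Then $\ln|h(-\beta+x+\ii\nu)|=-(\mathcal P_x*\varphi)(\nu)$, where
\[
\mathcal P_x(\nu)=\frac1{2\beta}\,\frac{\sin(\pi x/\beta)}{\cosh(\pi\nu/\beta)+\cos(\pi x/\beta)} .
\]
This kernel is odd in $x$. For $0<x<\beta$, it is the Poisson kernel of a strip, of mass $x/\beta$. So $h^{\pm1}$ are bounded, $|h|=1$ on the line $\re s=-\beta$, and $|h|=e^{-\varphi}$ almost everywhere on the imaginary axis. Since $\varphi\le\alpha/2$,
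\begin{equation}\label{eq:type}
|h|\le e^{\alpha/4}=e^{\beta T/2}\qquad\text{on }\re s=-3\beta/2 .
\end{equation}
The exponent defining $h$ tends to $0$ as $\nu\to-\infty$ and to $-2\pi\ii N$ as $\nu\to+\infty$. The exponential convergence of the tangent gives
\begin{equation}\label{eq:decay}
|h-1|=O\big(Le^{-\pi\operatorname{dist}(\nu,I)/\beta}\big)\qquad\text{for }|x|\le\beta/2,\quad\operatorname{dist}(\nu,I)\ge w/2 .
\end{equation}

\emph{Step 2: the space $E$.} Let $E$ consist of the functions $f\in H^2(\re s<-\beta)$ such that $hf$, on the line $\re s=-\beta$, is the boundary value of some $f^\sharp\in H^2(\re s>-\beta)$. This is the kernel of a Toeplitz operator. Its symbol is continuous and unimodular on the compactified line, and winds like a Blaschke product of degree $N$ of the half-plane $\re s>-\beta$. Such an operator is Fredholm of index $N$, and by Coburn's lemma its kernel or its cokernel is trivial~\cite[Chapter~3]{Peller}. Hence $\dim E=N$.

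The function $f^\sharp/h$ has the same $L^2$ boundary values as $f$ on the line, so it continues $f$ analytically up to the imaginary axis. Therefore $E\subset H^2_-$ and
\begin{equation}\label{eq:embed}
\|e^{-\varphi}f\|=\|f^\sharp\|\le\|f\|_{(\beta)},\qquad f\in E .
\end{equation}
This gives the first inequality of (c) on all of $E$.

\emph{Step 3: the function $Y$.} On the line $\re s=-\beta$, write $h(s)-1=\int_\R\hat h(t)e^{-(s+\beta)t}\dd t$ in the $L^2$ sense. Plancherel's theorem and a shift of the line, with~\eqref{eq:type} and~\eqref{eq:decay}, give
\[
\|\hat h\|_{L^2}=O(L^{3/8}),\qquad\|e^{\beta t/2}\hat h\|_{L^2}=O(L^{3/8}e^{\beta T/2}).
\]
With $T'=T+\sqrt L$, it follows that $\int_0^{T'}|\hat h|\le L$ and $\int_{T'}^\infty|\hat h|=o(1)$. The function
\[
Y(s)=\int_0^{T'}\hat h(t)e^{-(s+\beta)t}\dd t
\]
thus satisfies (a), by~\eqref{eq:param}.

By Cauchy's theorem, $[f,g]_Y$ can be computed on the line $\re s=-\beta$. There, $h-Y$ is uniformly within $o(1)$ of the boundary value of a bounded analytic function on $\re s<-\beta$, and such a function integrates to zero against $fg$. For $f\in E$, the function $g=\overline{hf}$ on the line also belongs to $E$, since $hg=\bar f$. It has the same norm as $f$, and $hfg=|f|^2$. So $[f,g]_Y=(1+o(1))\|f\|_{(\beta)}^2$, which proves (b).

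\emph{Step 4: localization.} Each $f\in E$ is the orthogonal projection of $(1-h)f$ onto $H^2(\re s<-\beta)$. Let $I'$ be the $w/2$-neighborhood of $I$. By~\eqref{eq:decay},
\begin{equation}\label{eq:conc}
\|f\|_{(\beta)}\le3\,\|f(\cdot-\beta)\|_{I'},\qquad f\in E .
\end{equation}
Let $\nu_I$ be the center of $I$ and put
\[
\rho=\frac{\zeta^{2m}}{1+\zeta^{2m}},\qquad\zeta=\frac{s-\ii\nu_I}{\ii(|I|/2+w)},\qquad m=\lceil L^{5/4}\rceil .
\]
Then $|\rho|\le e^{-cL^{9/8}}$ on $-\beta+\ii I'$ for some $c>0$, and $\rho\ge\frac12$ on the axis at distance at least $w$ from $I$. Require that $f$ vanish at the poles of $\rho$ in $\re s\le-\beta$, and that $f^\sharp$ vanish at the other poles. Under these $2m$ linear conditions, $\rho f\in E$. Applying~\eqref{eq:conc} and then~\eqref{eq:embed} to $\rho f$ bounds the norm of $f$ on $\{\operatorname{dist}(\nu,I)\ge w\}$ by $6e^{-cL^{9/8}}\|f\|_{(\beta)}$.

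There remain two intervals of length $w$ adjacent to $I$, on which $|f|=|f^\sharp|$. Require that $f^\sharp$ vanish to order $\lceil CL\rceil$ at $\ii l$ for each integer $l$ in these intervals. The corresponding Blaschke product of the half-plane $\re s>-\beta$ has modulus at most $(1+4\beta^2)^{-CL/2}$ on them. This is below $e^{-11L}$ for a suitable constant $C$. In total, $2m+O(wL)=O(L^{13/8})$ linear conditions define a subspace $E'$ that satisfies (c).
\end{proof}

The function $Y$ depends on the profile, whereas the plant must be chosen before the controller. A random combination removes this dependence.

\begin{lem}\label{lem:random}
There is an entire function $G_I$, bounded by $e^{(1+\eps)L+o(L)}$ on $\re s\ge-\omega'$, with the following property. For every profile, there is a subspace $E''\subset E'$ of dimension at least $N-o(L^{7/4})$ such that each $f\in E''$ has a partner $g\in E'$ satisfying
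\begin{equation}\label{eq:partner}
\|g\|_{(\beta)}=\|f\|_{(\beta)},\qquad[f,g]_{G_I}\ge e^{\alpha+\eps L/2}\|f\|^2_{(\beta)} .
\end{equation}
\end{lem}

\begin{proof}
The number $\mathcal N$ of profiles satisfies $\ln\mathcal N=O(L^{7/8}\ln L)=o(L)$. Let $Y_*=\sum_{\tilde\ell}t_{\tilde\ell}Y_{\tilde\ell}$, where the coefficients are independent and uniform on $[0,1]$.

Fix a profile and all coefficients except its own. By Lemma~\ref{lem:test}(b), the determinant of $[\cdot,\cdot]_{Y_*}$ in an orthonormal basis of $(E,\|\cdot\|_{(\beta)})$ is a polynomial of degree $N\le L^2$ in $t_{\tilde\ell}$, whose leading coefficient has modulus at least $2^{-N}$. Put $\eta=1/(4L^2\mathcal N)$. The probability that $t_{\tilde\ell}$ lies within $\eta$ of a root is at most $2N\eta\le1/(2\mathcal N)$. So there is a choice of coefficients for which, for every profile, the determinant has modulus at least $(\eta/2)^N$.

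By Lemma~\ref{lem:test}(a), the singular values of this form are at most $L\mathcal N$. If $N'$ of them are below $e^{-\eps L/2}$, then
\[
(\eta/2)^N\le(L\mathcal N)^Ne^{-\eps LN'/2},\qquad\text{so}\qquad N'\le\frac{2N\ln(8L^3\mathcal N^2)}{\eps L}=o(L^{7/4}).
\]
Restricting both arguments to $E'$ lowers the number of singular values that are at least $e^{-\eps L/2}$ by no more than twice the codimension of $E'$. Let $E''$ be spanned by the corresponding singular vectors of the restricted form, and take $G_I=e^{\alpha+\eps L}Y_*$.
\end{proof}

\subsection{Plant data}

Choose $G_{I_j}$ by Lemma~\ref{lem:random} on the bands of positive frequencies. On the reflected bands, take the images of these functions and of the test spaces under $f\mapsto\overline{f(\bar s)}$. The conclusions of Lemmas~\ref{lem:test}(c) and~\ref{lem:random} are preserved. Define the real entire function
\[
F=\sum_j\gamma_jG_{I_j},\qquad\gamma_j(s)=\frac1{\sqrt\pi}\int_{\tilde I_j}e^{(s-\ii v)^2}\dd v .
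\]
On the axis, the $\gamma_j$ are nonnegative, their sum is at most one, and $\gamma_j\ge1-e^{-w^2}$ on $I_j$. Also $|\gamma_j(x+\ii\nu)|\le e^{x^2}\gamma_j(\ii\nu)$. Since $w^2=L^{5/4}$,
\begin{equation}\label{eq:F}
\|F\|_\infty\le e^{2L},\qquad|F-G_{I_j}|\le e^{-10L}\ \text{ on }I_j,\qquad
\int_\R|F(-\omega'+\ii v)|\dd v\le e^{(1+\eps)L+o(L)} .
\end{equation}
The Cauchy integral
\[
\tilde G(s)=\frac1{2\pi}\int_\R\frac{F(-\omega'+\ii v)}{s+\omega'-\ii v}\dd v
\]
has the same Hankel form as $F$. Indeed, both forms equal the integral of $Ffg$ along $\re s=-\omega'$, by Cauchy's formula for $\tilde G$ and by a shift of the line for $F$.

Truncate this integral and lump it over short intervals, symmetrically in $v$. This produces a real function $G(s)=\sum_ir_i/(s-a_i)$, with distinct poles on $\re s=-\omega'$, such that $\sum|r_i|\le e^{(1+\eps)L+o(L)}$ and $\|G-\tilde G\|_\infty<e^{-10L}$. Hence
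\begin{equation}\label{eq:GF}
\big|[f,g]_G-[f,g]_F\big|\le e^{-10L}\|f\|\,\|g\| .
\end{equation}
Realize $G$ in diagonal form with $|b_i|=|c_i|=|r_i|^{1/2}$. For large $L$, this residual part satisfies~\eqref{eq:diag}. It also belongs to $\mathcal R(\mu)$, because $|G|\le\sum|r_i|/(\eps\omega)$ on $\re s>-\omega$.

\begin{rem}
One may append the poles $-\omega'-l^2$, $l\ge1$, with summable residues so small that all these bounds persist. The plant is then infinite-dimensional and satisfies the spectral assumption of~\cite{BLV}.
\end{rem}

\subsection{Order analysis}

Take any admissible controller of order $n$ for this plant. Define the even function
\[
\ell(\nu)=\min\Big\{\ln\frac M{|Q(\ii\nu)|},\,5L\Big\}\ge0 .
\]
On each cell of each band, let $\tilde\ell$ be the mean of $\ell$ over the cell, rounded up to an integer. Outside the bands, let $\tilde\ell=\ell$.

\begin{lem}\label{lem:cont}
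Uniformly over the admissible controllers,
\begin{equation}\label{eq:budget}
\int_{|\nu|>\eps L}\frac{\ell(\nu)}{\nu^2}\dd\nu\le\pi\tau+o(1),
\end{equation}
and there is a subspace $Z\subset H^2_-$ of codimension at most $n+n_0$ such that
\begin{equation}\label{eq:upper}
\big|[f,g]_G\big|\le e^{o(L)}\|e^{\tilde\ell/2}f\|\,\|e^{\tilde\ell/2}g\|,\qquad f\in Z,\quad g\in H^2_- .
\end{equation}
\end{lem}

\begin{proof}
Let $\Phi$ be the outer function of modulus $e^{-\ell}$ for $|\nu|>\eps L$ and of modulus one elsewhere. Then $\|Q/\Phi\|_\infty\le M$, so $M(\Phi)\le M_\tau$ by Lemma~\ref{lem:glover}(ii). Lemma~\ref{lem:bode} gives~\eqref{eq:budget}.

The plant is unstable, so $K\ne0$. The rational function $R=1/K-P_0$, possibly improper, has degree at most $n+n_0$, and $|G-R|=1/|Q|$. On the axis, put
\[
R_1=\frac R{1+e^{-8L}|R|^2},\qquad\text{so that}\qquad|R_1|\le\tfrac12e^{4L}.
\]
Write $R=r/q$ with coprime polynomials, and $q^*(s)=\overline{q(-\bar s)}$. Then $R_1=rq^*/(qq^*+e^{-8L}rr^*)$. The zeros of this denominator lie off the axis and are symmetric about it. So $R_1$ has at most $n+n_0$ poles in the left half-plane.

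Recall that $|G|\le e^{2L}$. Where $|R|\le2e^{2L}$, we have $|R-R_1|\le8e^{-2L}\le1/M\le|G-R|$. Elsewhere, $|G-R_1|\le\frac32|R|\le3|G-R|$. Consequently, on the axis,
\begin{equation}\label{eq:err}
|G-R_1|\le\min\{3/|Q|,\,e^{4L}\}\le3e^\ell/M .
\end{equation}

Let $Z$ consist of the functions that vanish at the left poles of $R_1$, with multiplicities. For $f\in Z$, we have $R_1f\in H^2_-$ and thus $[f,g]_{R_1}=0$. The function $\Psi=(G-R_1)fg$ belongs to the Hardy space $H^1$ of the strip $-\omega/2<\re s<0$, and its integral along each vertical line of this strip equals $[f,g]_G$.

Let $U$ be the outer function of the left half-plane with modulus $e^{\tilde\ell-\ell}$, and put $\Theta=\|e^{\tilde\ell/2}f\|\,\|e^{\tilde\ell/2}g\|$. By~\eqref{eq:err}, the $L^1$ norm of $U\Psi$ on the axis is at most $3\Theta/M$. On $\re s=-\omega/2$, it is at most $e^{6L}(e^{2L}+e^{4L})\Theta$. These norms are logarithmically convex in the abscissa, by the three-lines theorem. On the line $\re s=-\sigma$ with $\sigma=L^{-1/16}$, the $L^1$ norm of $U\Psi$ is therefore at most $e^{O(L^{15/16})}\Theta$.

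On the same line, $\ln|U|$ is the convolution of $\tilde\ell-\ell$ with the half-plane Poisson kernel, whose total variation is $2/(\pi\sigma)$. Apart from the nonnegative rounding term, $\tilde\ell-\ell$ is supported in the cells, has mean zero on each of them and is bounded by $5L$. So
\[
\ln|U|\ge-5L\cdot L^{-1/8}\cdot\frac2{\pi\sigma}=-O(L^{15/16}).
\]
Dividing by $U$ proves~\eqref{eq:upper}.
\end{proof}

We can now show that no other structure of linear time-invariant controller improves on Theorem~\ref{thm1} in the scalar case.

\begin{thm}\label{thm2}
Let the assumptions of Theorem~\ref{thm1} hold, with $n_u=n_y=1$. Then
\[
\liminf_{\mu\to\infty}\frac{\min\{n(\mu),n_{\rm diag}(\mu)\}}{(\ln\mu)^2}\ge\frac\kappa{\omega\tau}.
\]
\end{thm}

\begin{proof}
Keep the plant and the controller considered above. If the restriction of $\tilde\ell$ to $I_j$ is a profile, let $E_j''$ be the associated space of Lemma~\ref{lem:random}. Otherwise, let $E''_j=\{0\}$. We claim that
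\begin{equation}\label{eq:count}
\sum_j\dim E_j''\le n+n_0 .
\end{equation}
If not, there are $f_j\in E_j''$, not all zero, such that $f=\sum f_j\in Z$. Scale them so that $\sum e^{\alpha_j}\|f_j\|^2_{(\beta_j)}=1$. Let $g_j$ be their partners in~\eqref{eq:partner}, and put $g=\sum g_j$. Since $0\le\tilde\ell\le6L$, Lemma~\ref{lem:test}(c) gives
\[
\|f_j\|\le\|e^{\tilde\ell/2}f_j\|\le2,\qquad\|f_j\|_{\R\setminus I_j}\le e^{-10L},
\]
and likewise for $g_j$. There are $O(L^{1/4})$ bands, so~\eqref{eq:upper} yields $|[f,g]_G|\le e^{o(L)}$.

On the other hand, the bands are disjoint. By~\eqref{eq:F}, each term $[f_i,g_j]_F$ with $i\ne j$ is $O(e^{-8L})$, and so is each difference $[f_j,g_j]_F-[f_j,g_j]_{G_{I_j}}$. With~\eqref{eq:GF} and~\eqref{eq:partner}, we find
\[
\big|[f,g]_G\big|\ge\sum_j[f_j,g_j]_{G_{I_j}}-o(1)\ge e^{\eps L/2}-o(1).
\]
This contradiction proves~\eqref{eq:count}.

Since $\int_{I_j}\tilde\ell\le\int_{I_j}\ell+|I_j|$ and $1/(4\pi\beta_j)=q_j/(2\pi\omega')$, every band satisfies
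\[
\dim E_j''\ge\frac{q_j}{2\pi\omega'}\max\Big\{0,\int_{I_j}(\alpha_j-\ell)\dd\nu\Big\}-o(L^{7/4})
\ge\frac{p_j}{2\pi\omega'}\int_{I_j}(\alpha_j-\ell)\dd\nu-o(L^{7/4}).
\]
We have $p_j\alpha_j=LV(p_j)$ by~\eqref{eq:param}, and $p_j\le\Lambda L^2/\nu^2$ on $I_j$. Summing over the bands of both signs and using~\eqref{eq:budget} and~\eqref{eq:count}, we obtain
\begin{align*}
n&\ge\frac1{2\pi\omega'}\Big(L\sum_j|I_j|\,V(p_j)-\pi\tau\Lambda L^2\Big)-o(L^2)\\
&=\frac{L^2}{\pi\omega'}\Big(\int_\eps^{1/\eps}V\Big(\frac\Lambda{\xi^2}\Big)\dd\xi-\frac{\pi\tau}2\Lambda+o(1)\Big),
\end{align*}
where the sum has been recognized as a Riemann sum. Recall that $L=\ln\mu/(1+2\eps)$ and $\omega'=(1+\eps)\omega$. Letting $\mu\to\infty$ and then $\eps\to0$, the result follows from~\eqref{eq:const}.
\end{proof}

Theorem~\ref{thm1}, Corollary~\ref{cor1} and Theorem~\ref{thm2} together settle the scalar case.

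\begin{cor}\label{cor2}
Under Assumptions~\ref{as1} and~\ref{as2}, with $n_u=n_y=1$ and $M>M_0$,
\[
n(\mu)\sim n_{\rm diag}(\mu)\sim\Big(\frac{2+\pi}{4\pi}\Big)^2\frac{(\ln\mu)^2}{\omega\tau}\qquad(\mu\to\infty).
\]
\end{cor}

\section{Application to a toy example}

Let $\delta>0$ and take the scalar slow part $A_0=a>-\delta$, $B_0=C_0=1$. After the shift by $\delta$, both Gramians equal $1/(2(a+\delta))$. Thus $M_0=2(a+\delta)$ and $M_t=M_0e^{(a+\delta)t}$. Corollary~\ref{cor2} becomes
\[
n(\mu)\sim\kappa\,\frac{a+\delta}\omega\,\frac{(\ln\mu)^2}{\ln(M/M_0)} .
\]
For instance, asking for a quarter of the optimal margin rather than half of it asymptotically halves the worst-case order.

For comparison, consider a diagonal residual part with real, decreasing eigenvalues $a_1,a_2,\dots$. When $k$ of its modes are copied, the criterion $\varrho_n\le1$ of~\cite{BLV} reads
\begin{equation}\label{eq:old}
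\sum_{i>k}|b_i|^2\sum_{i>k}|c_i|^2\le C\,|a_k|\,(|a_k|-\delta),
\end{equation}
where $C$ depends only on the design chosen for the slow part.
\begin{itemize}
\item If $a_i=-\delta-i^2$ and $b_i=c_i=\sqrt{6\mu}/(\pi i)$, then~\eqref{eq:old} requires $k$ to be at least of order $\mu^{1/3}$.
\item If the first $N$ eigenvalues lie in $[-\delta-2,-\delta-1]$, with $b_i=c_i=\sqrt{\mu/(2N)}$, then~\eqref{eq:old} requires $k>N/2$ once $\mu$ exceeds a threshold independent of $N$. Here $N$ is arbitrary, and the remaining modes can be chosen to comply with~\eqref{eq:diag}.
\end{itemize}
Both families satisfy~\eqref{eq:diag} with $\omega=1$. By Corollary~\ref{cor1}, they have admissible controllers of order $O((\ln\mu)^2)$, uniformly in $N$.

\section{Conclusions}

For systems with bounded input and output operators and a minimal finite-dimensional slow part, a gap and a bound on the residual gain are enough to bound the order of a controller with a prescribed decay rate and suboptimal margin. The bound grows like the squared logarithm of the gain. With one input and one output, it is asymptotically exact in the worst case. These statements concern large gains: the $o(1)$ term has not been quantified, and a particular plant may need far fewer states. The exact constant for several inputs and outputs is left open.

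\end{document}
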